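\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Mr}{\mathcal{M}_r}
\newcommand{\Mc}{\mathcal{M}_r^{\mathrm{col}}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\DeclareMathOperator{\rank}{rank}

\title{Scale-Free 1-Bit Matrix Completion with an Unknown Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit matrix completion we see a few entries of a random binary matrix whose distribution is $f(M)$, where $M$ has rank $r$ and the link $f$ acts entrywise. Known efficient estimators either pay for the size of $M$ and the steepness of $f$, or need a number of observations per row that is exponential in $r$. We show that neither price is necessary. Let $M$ be any $d_1\times d_2$ matrix of rank $r$, and let $f$ be any nondecreasing link, possibly unknown and discontinuous. Up to a power of $\log(r/\eps)$, we estimate $f(M)$ to average total variation error $\eps$ from $r^{O(1)}(d_1+d_2)/\eps^2$ observations. The dependence on the dimensions and on $\eps$ is optimal up to these logarithms. The running time is a fixed polynomial in the dimensions, multiplied by a very large factor that depends only on $r$ and $\eps$. The estimator tolerates arbitrary deviations from the model. With $(r/\eps)^{O(1)}(d_1+d_2)$ observations it succeeds even if every column has its own unknown link. The main tool is an extension of Forster's inequality from the sign function to all monotone functions, in a form that holds on all blocks of a partition at once.
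\end{abstract}

\section{Introduction}

Davenport, Plan, van den Berg and Wootters~\cite{DPBW} studied the following model for binary data. An unknown $d_1\times d_2$ matrix $M$ has rank $r$, about $n$ positions are sampled at random, and position $(i,j)$ returns $+1$ with probability $f(M_{ij})$. Write $d=d_1+d_2$. They showed that a convex program recovers $f(M)$ with squared Hellinger error of order
\begin{equation}\label{eq:old}
\alpha L\sqrt{rd/n}.
\end{equation}
Here $L$ measures the steepness of the known link $f$, and $\alpha$ is defined by the nuclear norm bound $\|M\|_*\le\alpha\sqrt{rd_1d_2}$. No bound on individual entries is needed.

The factor $\alpha L$ remains, however, and it grows as the data become cleaner. If we multiply $M$ by a large number, the observations become less noisy and \eqref{eq:old} becomes vacuous. Yet the matrix still has only about $rd$ degrees of freedom. This leads to the question we study: \emph{is low rank alone, together with monotonicity of the link, enough for efficient recovery of the distribution?}

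We show that it is, when efficiency means polynomial time for each fixed rank and accuracy. Up to logarithms, the factor $\alpha L$ in \eqref{eq:old} can be replaced by a power of $r$, and the link need not be known.

\subsection{Norm-constrained matrix completion}

Later work on this model replaced the nuclear norm by the max norm~\cite{CZ} and obtained faster rates under exact low rank~\cite{BJ,KLMS}. Ganti, Balzano and Willett~\cite{GBW} allow an unknown link that is monotone and Lipschitz. All of these bounds depend on the size of $M$ relative to the scale on which $f$ varies. Gunasekar, Koyejo and Ghosh~\cite{GKG} allow a separate monotone transformation for each column, and also work with a nuclear norm relaxation.

\subsection{Sign-rank and nonparametric models}

If computation is ignored, scale plays no role. Srebro, Alon and Jaakkola~\cite{SAJ} proved generalization bounds that depend only on the rank by counting sign patterns. Lee and Wang~\cite{LW} used sign representations to handle unknown monotone transformations. These guarantees concern global solutions of nonconvex problems in about $rd$ variables.

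Singular value thresholding~\cite{Cha,Xu} is efficient and needs no model. It applies here because the rows of $f(M)$ fall into $(1/\eps)^{O(r)}$ clusters of diameter $\eps$, so that $f(M)$ is close to a matrix of that rank. The resulting guarantee requires $(1/\eps)^{O(r)}d$ observations. In other words, the error decays like $(d/n)^{c/r}$. To our knowledge this is the best published guarantee for an efficient method that covers every $M$ and every monotone $f$. We obtain the exponent $1/2$ for every $r$.

\subsection{Regularity lemmas and Forster's theorem}

Our algorithm refines partitions of the rows and columns, as in the weak regularity lemma of Frieze and Kannan~\cite{FK}. Each step uses the cut norm algorithm of Alon and Naor~\cite{AN}. Gu\'edon and Vershynin~\cite{GV} showed how well the cut norm suits sparse data. The notion of regularity that we need lies between weak regularity and Szemer\'edi's; it is essentially the intermediate regularity of Dwork, Lee, Lin and Tankala~\cite{DLLT}. Matrices of bounded VC dimension are known to have partitions into nearly constant blocks~\cite{AFN,LS}. Our task is to find one from far fewer observations per row than there are cells. Kalai~\cite{Kal} learned monotone functions of \emph{observed} features by splitting cells, and entropy was used as a potential for regularity by Tao~\cite{Tao}.

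The geometric input descends from Forster's theorem~\cite{For}, which says that the sign pattern of a low-rank matrix has large operator norm. Forster's proof changes basis so that the directions of the row factors are isotropic. This normalization is also Tyler's estimator of scatter~\cite{Tyl}, and it has been used to remove scale assumptions when learning halfspaces~\cite{DKT}. We use a variant, an M-estimator of the type introduced by Maronna~\cite{Mar}, that makes only the outermost points isotropic.

\subsection{Challenges}

One might hope to rescale $M$ and then apply \eqref{eq:old}. Consider, however, $M=\lambda^2M_2+\lambda M_1+M_0$, where the $M_k$ have low rank and $\lambda$ is huge. Each term matters only where the preceding ones nearly vanish, and these regions need not be submatrices. No single scale describes such a matrix.

One might instead treat $f(M)$ as a block model. But general models with $k$ blocks are believed to require $k^{\Omega(1)}$ observations per row from every efficient algorithm, even when $k$ is fixed and $d\to\infty$~\cite{DKMZ}. Here $k$ is exponential in $r$. We therefore have to use more geometry than the covering numbers provide.

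Forster's argument provides such geometry, but two obstacles remain. First, it rescales rows and columns, which preserves signs but does not preserve a general link. The entries that become large may all lie where $f$ is flat and carries no signal. Second, after $t$ rounds of splitting, a typical block receives only a $2^{-t}$ fraction of the observations in a row. The blocks soon become too sparse to be examined separately, so a single split of the rows and columns must make progress on all of them together. Theorem~\ref{thm:ineq} deals with both obstacles.

\subsection{Applications}

\begin{itemize}
\item \textbf{Recommender systems:} Users convert their preferences into responses in different ways. Theorem~\ref{thm:col} assumes only that each user orders the items by a linear utility in $\R^r$.
\item \textbf{Survey and voting data:} Some answers are nearly deterministic while others are close to coin flips. Our bounds do not deteriorate when both kinds occur in one matrix.
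\item \textbf{Connectivity data:} Squared distances between two sets of points in $\R^k$ form a matrix of rank at most $k+2$. Our results therefore cover every configuration of points and every connection probability that decreases with distance.
\item \textbf{Sparse networks:} Our estimator uses only the positions of the observed $+1$'s. It thus applies to bipartite random graphs of bounded average degree whose edge probabilities are a known multiple of $f(M)$.
\end{itemize}

\subsection{Notation}

For $d_1\times d_2$ matrices we use the normalized quantities
\[
\ip{A}{B}=\frac1{d_1d_2}\sum_{i,j}A_{ij}B_{ij},\qquad \|A\|_1=\frac1{d_1d_2}\sum_{i,j}|A_{ij}|,\qquad \|A\|_2^2=\ip AA .
\]
The usual Frobenius norm is $\|\cdot\|_F$, the Euclidean norm is $|\cdot|$, and $\circ$ is the entrywise product. For matrices of probabilities, $\|P-Q\|_1$ is the average total variation distance. The average squared Hellinger distance of~\cite{DPBW} satisfies $d_H^2(P,Q)\le2\|P-Q\|_1$. The letter $C$ denotes absolute constants.

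A \emph{grid} $\Pi$ consists of a partition of the rows and a partition of the columns into \emph{cells}. A \emph{block} is the product of a row cell and a column cell. The matrix $A_\Pi$ is obtained by averaging $A$ over each block. The map $A\mapsto A_\Pi$ is an orthogonal projection and does not increase $\|\cdot\|_1$. Finally, define
\begin{equation}\label{eq:norm}
\|A\|_\Pi=\max_{x,y,J}\ \ip{A}{J\circ xy^T},
\end{equation}
where $x\in\{\pm1\}^{d_1}$, $y\in\{\pm1\}^{d_2}$, and $J$ is a $\pm1$ matrix that is constant on each block of $\Pi$. Allowing $x$ and $y$ to have entries in $[-1,1]$ does not change the maximum.

\subsection{Organization of the paper}

Section~\ref{sec:problem} describes the model. Section~\ref{sec:main} gives the algorithm, the upper bounds and a lower bound. Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendix.

\section{The scale-free completion problem}\label{sec:problem}

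\subsection{Observation model}

Let $P\in[0,1]^{d_1\times d_2}$ and let $n\le d_1d_2$ be a known integer. Each position belongs to $\Omega$ independently with probability $n/(d_1d_2)$. For $(i,j)\in\Omega$ we observe, independently,
\begin{equation}\label{eq:obs}
Y_{ij}=\begin{cases}+1&\text{with probability }P_{ij},\\-1&\text{with probability }1-P_{ij}.\end{cases}
\end{equation}
We summarize the data by the matrix
\[
W_{ij}=\frac{d_1d_2}{n}\,\ind{(i,j)\in\Omega\text{ and }Y_{ij}=1},
\]
whose expectation is $P$.

\subsection{Monotone images of low-rank matrices}

For $r\ge1$, let $\Mr$ be the set of matrices $f(M)$ with $\rank M\le r$ and $f:\R\to[0,1]$ nondecreasing. Let $\Mc$ be the larger set of matrices with entries $f_j(M_{ij})$, where $\rank M\le r$ and each $f_j:\R\to[0,1]$ is nondecreasing. Neither class involves a norm, a margin, incoherence or smoothness.

\begin{example}[Arbitrary noise]
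If $Y_{ij}$ is the sign of $M_{ij}+Z_{ij}$ and the $Z_{ij}$ are i.i.d., then $P\in\Mr$ whatever the law of the noise. This includes the logistic and probit models at every noise level, and the noiseless model.
\end{example}

\begin{example}[Personal response scales]
If the law of $Z_{ij}$ depends arbitrarily on $j$, then $P\in\Mc$.
\end{example}

\section{Main results}\label{sec:main}

\subsection{Iterated refinement}

Alon and Naor~\cite{AN} give a deterministic polynomial-time algorithm with the following guarantee. Given a rational matrix $A$, it finds sign vectors $x,y$ for which $x^TAy$ is at least $c_0$ times its maximum over all sign vectors. Here $c_0\in(0,1]$ is an absolute constant. Our estimator calls this algorithm repeatedly. Its only parameter is the number of rounds $T$.

\begin{description}
\item[Step 0.] Let $\Pi_0$ be the grid with one block. Perform Steps 1 and 2 for $t=0,\dots,T-1$.
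\item[Step 1.] For every $\pm1$ matrix $J$ that is constant on the blocks of $\Pi_t$, run the Alon--Naor algorithm on $J\circ(W-W_{\Pi_t})$. Among the resulting triples $(J,x,y)$, let $(J_t,x_t,y_t)$ maximize $\ip{W-W_{\Pi_t}}{J\circ xy^T}$.
\item[Step 2.] Split each row cell according to the value of $x_t$, and each column cell according to the value of $y_t$. Call the new grid $\Pi_{t+1}$.
\item[Step 3.] Return $\widehat P$, obtained by clipping the entries of $W_{\Pi_T}$ to $[0,1]$.
\end{description}

The running time is at most $2^{4^T}d^{C}$. We will choose $T$ as a function of $r$ and $\eps$ alone. If $d<4^T$, the instance has bounded size, and we use the exhaustive search of Appendix~\ref{app:small} instead. In both cases the time is at most $\exp(2^{CT})\,d^C$.

\subsection{Recovery of the distribution}

\begin{theorem}\label{thm:main}
Let $r\ge1$ and $0<\eps<1/4$. There is $T=T(r,\eps)\le Cr^7\log^6(r/\eps)$ with the following property. Let $P\in[0,1]^{d_1\times d_2}$ be arbitrary, let the data follow \eqref{eq:obs}, and suppose that
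\begin{equation}\label{eq:n}
n\ \ge\ C\,r^{13}\log^{10}(r/\eps)\ \frac{d_1+d_2}{\eps^2}.
\end{equation}
Then with probability at least $1-e^{-d}$,
\[
\|\widehat P-P\|_1\ \le\ \eps+Cr^3\log^2(1/\eps)\inf_{P^*\in\Mr}\|P-P^*\|_1 .
\]
In particular, if $P=f(M)$ with $\rank M\le r$ and $f$ nondecreasing, then $\|\widehat P-f(M)\|_1\le\eps$ and $d_H^2(\widehat P,f(M))\le2\eps$.
\end{theorem}

Solving \eqref{eq:n} for $\eps$ gives an error of order $r^{13/2}\sqrt{d/n}$, up to a power of $\log(n/d)$. This has the form of \eqref{eq:old}, with no reference to $\alpha$ or $L$. The two results cover different classes, since \eqref{eq:old} also applies to high-rank matrices of small nuclear norm.

\begin{remark}[Corrupted entries]
Suppose that an adversary changes a fraction $\nu$ of the entries of $f(M)$ before the sample is drawn. The bound then increases by at most $Cr^3\log^2(1/\eps)\,\nu$, however large or ill-conditioned $M$ is.
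\end{remark}

\subsection{Recovery of the matrix}

Very large entries of $M$ cannot be estimated in general, because the link is nearly flat there. The next result says that they do not prevent us from estimating the others. Let $[M]_\alpha$ be the matrix $M$ with its entries clipped to $[-\alpha,\alpha]$.

\begin{corollary}\label{cor:M}
Suppose that $P=f(M)$ with $\rank M\le r$, where $f$ is known and nondecreasing and $f'\ge1/\beta$ on $[-\alpha,\alpha]$. Obtain $\widehat M$ by clipping $\widehat P$ to $[f(-\alpha),f(\alpha)]$ and inverting $f$ on $[-\alpha,\alpha]$. If \eqref{eq:n} holds, then with probability at least $1-e^{-d}$,
\[
\frac1{d_1d_2}\|\widehat M-[M]_\alpha\|_F^2\le2\alpha\beta\eps .
\]
\end{corollary}

Indeed, each entry of $\widehat M-[M]_\alpha$ is bounded in magnitude both by $2\alpha$ and by $\beta|\widehat P_{ij}-P_{ij}|$. For the logistic link, $\beta=(1+e^\alpha)^2/e^\alpha$. The bound then has the same dependence on $\alpha$ as Theorem~1 of~\cite{DPBW}, without the hypothesis that all entries of $M$ lie in $[-\alpha,\alpha]$.

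\subsection{Recovery with a separate link in each column}

\begin{theorem}\label{thm:col}
Let $r\ge1$ and $0<\eps<1/4$. There is $T=T(r,\eps)\le Cr^{10}\eps^{-16}$ with the following property. If $P\in\Mc$ and $n\ge Cr^{20}\eps^{-32}(d_1+d_2)$, then $\|\widehat P-P\|_1\le\eps$ with probability at least $1-e^{-d}$.
\end{theorem}

We have not tried to optimize these exponents. What matters is that they do not depend on $r$.

\subsection{A Forster inequality for monotone links}

Both theorems rest on a deterministic statement. For any matrix $R$ we have $\|R\|_\Pi\le\|R\|_1$, and for a random sign matrix on a coarse grid the left side is far smaller. For the residual of a monotone image of a low-rank matrix, the two are comparable.

\begin{theorem}\label{thm:ineq}
Let $\Pi$ be any grid and let $R=P-P_\Pi$.
\begin{enumerate}
\item[(a)] If $P\in\Mr$, then for every integer $\Lambda\ge1$,
\[
\|R\|_1\le40(r+1)^3\Lambda^2\,\|R\|_\Pi+2^{1-\Lambda}.
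\]
\item[(b)] If $P\in\Mc$, then for every $0<\gamma<1$,
\[
\|R\|_1\le55(r+1)^5\gamma^{-7}\,\|R\|_\Pi+7\gamma .
\]
\end{enumerate}
\end{theorem}

The constants do not depend on the number of cells. This is what allows the number of observations per row to stay polynomial in $r$ while the number of cells becomes exponential. For a grid with one block and a link with a single jump, part (a) is a version of Forster's theorem with a weaker exponent.

\subsection{Room for improvement?}

The dependence on $d/n$ in Theorem~\ref{thm:main} is optimal up to logarithms, even for a known link and unlimited computation. We record the standard lower bound for completeness.

\begin{theorem}\label{thm:lower}
Let $f$ be the logistic link, $r\le\min\{d_1,d_2\}$ and $n\ge r\max\{d_1,d_2\}$. For every estimator $\widehat P$ there is a matrix $M$ of rank at most $r$ such that, when $P=f(M)$,
\[
\E\|\widehat P-P\|_1\ge\frac1{16}\sqrt{\frac{r\max\{d_1,d_2\}}{n}} .
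\]
\end{theorem}

For squared losses such as $d_H^2$ one might hope for the faster rate $d/n$. The following observation is evidence against this for efficient algorithms, though it is not a proof. Give each row and column a label in $\{1,\dots,k\}$. Let $P_{ij}=3/4$ when the labels agree and $P_{ij}=1/2$ otherwise. Placing the labels on a circle shows that $P\in\mathcal M_2$. A constant estimate has squared error of order $1/k$. Efficient algorithms are conjectured to learn nothing about the labels until $n$ is of order $k^2d$~\cite{DKMZ}; see~\cite{LG} for related low-degree lower bounds. If so, $\sqrt{d/n}$ is also the best efficient rate for squared loss.

\section{Discussion}\label{sec:disc}

We have shown that the distribution in 1-bit matrix completion can be recovered under purely ordinal assumptions. It is enough that the probabilities be ordered like the entries of a low-rank matrix, either globally or within each column. The number of observations per row is polynomial in the rank and the inverse accuracy, and the running time is polynomial in the dimensions.

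The result falls short of a fully polynomial algorithm. The factor in the running time is doubly exponential in a polynomial of $r$ and $\log(1/\eps)$ for Theorem~\ref{thm:main}, and of $r/\eps$ for Theorem~\ref{thm:col}. The method is therefore not practical, and we report no simulations. The expensive step is the search over $J$. We do not know whether $(r/\eps)^{O(1)}d$ observations suffice in time $(dr/\eps)^{O(1)}$. It would also be interesting to find the smallest power of $r$ that an efficient algorithm can achieve in \eqref{eq:n}.

\appendix
\section{Proofs of the main results}

We first prove Theorem~\ref{thm:ineq}. We then deduce Theorems~\ref{thm:main} and~\ref{thm:col} when $d\ge4^T$, treat smaller matrices, and finish with the lower bound. Throughout, $\rho=r+1\ge2$ and $x_+=\max\{x,0\}$.

\subsection{Proof of Theorem~\ref{thm:ineq}}

The first lemma finds an ellipsoid that contains all but a fraction $q$ of a distribution, such that the directions of the remaining points are isotropic. Forster's normalization corresponds to the limit $q\to1$.

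\begin{lemma}\label{lem:iso}
Let $u$ be a random vector in $\R^\rho$ with bounded density and bounded support, and let $0<q<1$. There is an invertible matrix $B$ such that $z=Bu$ satisfies
\[
\E\Big[\ind{|z|>1}\frac{zz^T}{|z|^2}\Big]=\frac q\rho I .
\]
In particular, $|z|>1$ with probability $q$.
\end{lemma}

\begin{proof}
Consider the continuous function
\[
F(B)=\E(\log|Bu|)_+-\frac q\rho\log|\det B|
\]
on invertible matrices. The one-dimensional marginals of $u$ have uniformly bounded densities. Hence there is $K<\infty$ such that $\E\log|\theta^Tu|\ge-K$ for every unit vector $\theta$. Let $s_1\ge\dots\ge s_\rho$ be the singular values of $B$. Since $|Bu|\ge s_1|\theta^Tu|$ for a top right singular vector $\theta$,
\[
F(B)\ge(\log s_1-K)_+-q\log s_1+\frac q\rho\sum_k\log\frac{s_1}{s_k}.
\]
Because $0<q<1$, both $|\log s_1|$ and $s_1/s_\rho$ are bounded on each sublevel set. So $F$ has a minimizer $B$.

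For symmetric $H$, differentiate $F((I+sH)B)$ at $s=0$. The event $|z|=1$ has probability zero and the difference quotients are uniformly bounded, so we may differentiate under the expectation. This gives
\[
\E\big[\ind{|z|>1}\,z^THz/|z|^2\big]=(q/\rho)\operatorname{tr}H
\]
for every symmetric $H$. This is the first claim, and taking $H=I$ gives the second.
\end{proof}

With $z$ as in Lemma~\ref{lem:iso}, we say that $u$ is \emph{inner at level $q$} if $|z|\le1$. The \emph{features of $u$ at level $q$} are
\[
\phi^{\inn}=z\,\ind{|z|\le1},\qquad \phi^{\out}=\frac z{|z|}\,\ind{|z|>1}.
\]
Both have norm at most one, and the maps defining them depend only on $q$ and the law of $u$. The next lemma shows that they serve every bilinear form.

\begin{lemma}\label{lem:block}
Let $u,v$ be independent random vectors as in Lemma~\ref{lem:iso}. Let $\phi^\inn,\phi^\out$ be the features of $u$ at level $q$, and let $\psi^\inn,\psi^\out$ be those of $v$ at level $q'$. Let $N=u^TDv$ with $D\ne0$, and let $R$ be a bounded random variable with $RN\ge0$. Put
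\[
\tau^\inn=\big\|\E[R\,\phi^\inn(\psi^\inn)^T]\big\|_F,\qquad \tau^\out=\big\|\E[R\,\phi^\out(\psi^\out)^T]\big\|_F .
\]
Then there is $\lambda>0$ such that:
\begin{enumerate}
\item[(i)] $\E\big[|R|\,\ind{u\text{ and }v\text{ are inner}}\,\ind{|N|\ge\lambda}\big]\le2\rho\,\tau^\inn$;
\item[(ii)] if $\gamma\ge0$ and $|R|\ge\gamma$ whenever $|N|\ge\lambda$, then $\gamma qq'\le\frac43\rho^2\tau^\out$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z,z'$ be the normalized versions of $u,v$. Write $N=\kappa\,z^TGz'$ with $\kappa>0$ and $\|G\|_F=1$, and set $\lambda=\kappa/(2\rho)$. Define
\[
X^\inn=(\phi^\inn)^TG\psi^\inn,\qquad X^\out=(\phi^\out)^TG\psi^\out .
\]
Each is a nonnegative multiple of $N$. Since $RN\ge0$, the Cauchy--Schwarz inequality gives
\[
\E|RX^\inn|=\E[RX^\inn]\le\tau^\inn,\qquad \E|RX^\out|=\E[RX^\out]\le\tau^\out .
\]
On the event in (i) we have $|X^\inn|=|N|/\kappa\ge1/(2\rho)$. This proves (i).

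For (ii), independence and Lemma~\ref{lem:iso} give $\E(X^\out)^2=qq'/\rho^2$. Also $|X^\out|\le1$, and $X^\out$ vanishes outside an event of probability $qq'$. Therefore
\[
\E\big[|X^\out|\,\ind{|X^\out|\ge1/(2\rho)}\big]\ge\frac{qq'}{\rho^2}-\frac{qq'}{4\rho^2}=\frac{3qq'}{4\rho^2}.
\]
The outer features only shrink $z$ and $z'$, so $|N|\ge\kappa|X^\out|$. Thus $|X^\out|\ge1/(2\rho)$ implies $|N|\ge\lambda$, and hence $|R|\ge\gamma$. It follows that $\tau^\out\ge3\gamma qq'/(4\rho^2)$.
\end{proof}

For a block $a\times b$, let $w_{ab}=|a||b|/(d_1d_2)$. Let $\E_{ab}$ denote expectation over independent uniform indices $i\in a$ and $j\in b$. Optimizing over $J$ in \eqref{eq:norm} shows that
\begin{equation}\label{eq:scalar}
\sum_{a,b}w_{ab}\,\big|\E_{ab}[R_{ij}x_iy_j]\big|\le\|R\|_\Pi\qquad\text{whenever all }|x_i|,|y_j|\le1 .
\end{equation}

\begin{lemma}\label{lem:vector}
If $\phi_i,\psi_j\in\R^\rho$ have norm at most one, then
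\[
\sum_{a,b}w_{ab}\,\big\|\E_{ab}[R_{ij}\phi_i\psi_j^T]\big\|_F\le3\rho\,\|R\|_\Pi .
\]
\end{lemma}

\begin{proof}
Let $g,h\in\{\pm1\}^\rho$ be independent and uniform. For a fixed matrix $G$, the variable $X=g^TGh$ has $\E X^2=\|G\|_F^2$ and $\E X^4\le3\,\E|Gh|^4\le9\|G\|_F^4$. By H\"older's inequality,
\[
\E|X|\ge(\E X^2)^{3/2}(\E X^4)^{-1/2}\ge\|G\|_F/3 .
\]
Now apply \eqref{eq:scalar} with $x_i=g^T\phi_i/\sqrt\rho$ and $y_j=h^T\psi_j/\sqrt\rho$, and average over $g$ and $h$.
\end{proof}

Below, the row features also depend on an auxiliary random vector $\xi$, and the column features on an independent vector $\xi'$. We include these in $\E_{ab}$. Both \eqref{eq:scalar} and Lemma~\ref{lem:vector} still apply, since we can first average the features over $\xi$ and $\xi'$.

Write $M_{ij}=u_i^Tv_j$ with $u_i,v_j\in\R^r$. Only finitely many values of each link are used. So, without changing $P$, we may assume that each link is a continuous nondecreasing map of $\R$ onto $\R$ that is constant in a neighborhood of each relevant entry of $M$. Let $\xi,\xi'$ be independent and uniform on a small ball about the origin in $\R^\rho$. Their only purpose is to make Lemma~\ref{lem:iso} applicable.

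\begin{proof}[Proof of part (a)]
For a row cell $a$, let $u=(u_i,1)+\xi$ with $i$ uniform in $a$. For $k=1,\dots,\Lambda$, form the features of $u$ at level $2^{-k}$. Let $\chi_k$ be the indicator that $k$ is the least index for which $u$ is inner at level $2^{-k}$. By Lemma~\ref{lem:iso}, $\E\chi_k\le2^{1-k}$, and all the $\chi_k$ vanish with probability at most $2^{-\Lambda}$. For a column cell $b$, define $v=(v_j,1)+\xi'$, its features, and the indicators $\chi'_{k}$ in the same way. The row features do not depend on $b$, and the column features do not depend on $a$.

Fix a block $a\times b$, and let $\mu$ be the mean of $P$ on it. Choose $t$ with $f(t)=\mu$, and put
\[
g(x)=f(x+t)-\mu,\qquad N=u^T\operatorname{diag}(1,\dots,1,-t)\,v .
\]
Then $g$ is nondecreasing and $g(0)=0$. If the ball is small enough, then in each of the finitely many blocks $N$ is so close to $M_{ij}-t$ that $R_{ij}=g(N)$. In particular $R_{ij}N\ge0$. We abbreviate $R_{ij}$ to $R$ inside expectations.

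Fix $k,k'\le\Lambda$, and apply Lemma~\ref{lem:block} with $q=2^{-k}$ and $q'=2^{-k'}$. Let $\gamma=\min\{g(\lambda),-g(-\lambda)\}$. By monotonicity, the hypothesis of (ii) holds. Let $\omega=1$ if $\gamma=g(\lambda)$, and let $\omega=-1$ otherwise. Monotonicity also gives
\[
(\omega R)_+\le\gamma+|R|\,\ind{|N|\ge\lambda}.
\]
Since $\E_{ab}[\chi_k\chi'_{k'}]\le4qq'$, parts (i) and (ii) imply
\[
\E_{ab}\big[(\omega R)_+\,\chi_k\chi'_{k'}\big]\le\tfrac{16}3\rho^2\tau^\out+2\rho\,\tau^\inn .
\]
Using $|R|=2(\omega R)_+-\omega R$, we obtain
\[
\E_{ab}\big[|R|\,\chi_k\chi'_{k'}\big]\le\tfrac{32}3\rho^2\tau^\out+4\rho\,\tau^\inn+\big|\E_{ab}[R\,\chi_k\chi'_{k'}]\big| .
\]
Multiply by $w_{ab}$ and sum over the blocks. By Lemma~\ref{lem:vector} and \eqref{eq:scalar}, the right side sums to at most
\[
(32\rho^3+12\rho^2+1)\|R\|_\Pi\le40\rho^3\|R\|_\Pi .
\]
Now sum over the $\Lambda^2$ pairs $(k,k')$. The event not covered by any pair has probability at most $2^{1-\Lambda}$ in each block, and $|R|\le1$. This proves (a).
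\end{proof}

\begin{proof}[Proof of part (b)]
Let $m=\lceil4\rho^2\gamma^{-4}\rceil$, and round the mean of each block to the set $\{0,1/m,\dots,1\}$. Fix one value $\mu$ in this set, and let $R'_{ij}=P_{ij}-\mu$.

For each column $j$, choose $t_j^-<t_j<t_j^+$ at which $f_j$ takes the values $\mu-\gamma$, $\mu$ and $\mu+\gamma$. Put $s_j=\max\{t_j^+-t_j,\ t_j-t_j^-\}$. Let $\omega_j=1$ if $s_j=t_j^+-t_j$, and let $\omega_j=-1$ otherwise. Define
\[
u=(u_i,1)+\xi,\qquad v=(v_j,-t_j)/s_j+\xi',\qquad N=u^Tv .
\]
If the ball is small enough, then $R'_{ij}=f_j(t_j+s_jN)-\mu$. Hence
\begin{equation}\label{eq:three}
R'N\ge0,\qquad |R'|\ge\gamma\ \text{ if }|N|\ge1,\qquad (\omega_jR')_+\le\gamma+|R'|\,\ind{|N|\ge1}.
\end{equation}
In each row cell and each column cell, form the features at level $\gamma$. The column features depend on $\mu$, but not on the row cell.

Apply Lemma~\ref{lem:block} to $R'$ on a block whose rounded mean is $\mu$. If $\lambda\ge1$, then (ii) and \eqref{eq:three} give
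\[
\E_{ab}|R'|\le1\le\tfrac43\rho^2\gamma^{-3}\tau^\out .
\]
Suppose instead that $\lambda<1$. Both vectors are inner with probability at least $1-2\gamma$, so (i) and \eqref{eq:three} give $\E_{ab}(\omega_jR')_+\le3\gamma+2\rho\tau^\inn$. Since $|R'|=2(\omega_jR')_+-\omega_jR'$, in either case
\[
\E_{ab}|R'|\le6\gamma+4\rho\,\tau^\inn+\tfrac43\rho^2\gamma^{-3}\tau^\out+\big|\E_{ab}[\omega_jR']\big| .
\]
On this block $|R-R'|\le1/m$. So we may replace $R'$ by $R$ throughout, including in $\tau^\inn$ and $\tau^\out$, at an additive cost of
\[
\big(2+4\rho+\tfrac43\rho^2\gamma^{-3}\big)/m\le\gamma .
\]
Multiply by $w_{ab}$ and sum over the blocks with rounded mean $\mu$, using Lemma~\ref{lem:vector} and \eqref{eq:scalar}. Then sum over the $m+1$ values of $\mu$. This yields
\[
\|R\|_1\le7\gamma+(m+1)\big(12\rho^2+4\rho^3\gamma^{-3}+1\big)\|R\|_\Pi .
\]
The two factors in parentheses are at most $5\rho^2\gamma^{-4}$ and $11\rho^3\gamma^{-3}$, which proves (b).
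\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In this section and the next we assume $d\ge4^T$. Randomness enters only through the following lemma.

\begin{lemma}\label{lem:sample}
Let $0<\eta\le1$ and $n\ge9Td/\eta^2$. With probability at least $1-e^{-d}$, every grid $\Pi$ with at most $2^T$ cells on each side satisfies $\|(W-P)_\Pi\|_1\le\eta$.
\end{lemma}

\begin{proof}
Fix a matrix $\Phi$ with entries in $[-1,1]$. Then $n\ip{W-P}{\Phi}$ is a sum of independent centered variables, each bounded by $1$, with total variance at most $n$. By Bernstein's inequality,
\begin{equation}\label{eq:bern}
\mathbb P\big(\ip{W-P}{\Phi}>\eta\big)\le e^{-n\eta^2/3}.
\end{equation}
For each grid, $\|(W-P)_\Pi\|_1=\ip{W-P}{\Phi}$ for some $\pm1$ matrix $\Phi$ that is constant on its blocks. Over all admissible grids there are at most $2^{Td}\,2^{4^T}\le e^{2Td}$ such matrices. A union bound completes the proof.
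\end{proof}

Assume that the conclusion of Lemma~\ref{lem:sample} holds. Fix any comparison matrix $P^*$ with entries in $[0,1]$, and put
\[
\nu=\|P-P^*\|_1,\qquad R_t=P^*-P^*_{\Pi_t},\qquad \delta_t=\|R_t\|_1,\qquad \sigma_t=\ip{R_t}{J_t\circ x_ty_t^T}.
\]
Let $\Phi=J\circ xy^T$ be any of the matrices in the definition of $\|\cdot\|_{\Pi_t}$, where $t<T$. The matrix $\Phi-\Phi_{\Pi_t}$ is bounded by $2$. It is also constant on the blocks of a grid with at most $2^T$ cells on each side. Hence
\[
\big|\ip{W-W_{\Pi_t}}{\Phi}-\ip{R_t}{\Phi}\big|=\big|\ip{W-P^*}{\Phi-\Phi_{\Pi_t}}\big|\le2(\eta+\nu).
\]
Step 1 finds a triple of value at least $c_0\|W-W_{\Pi_t}\|_{\Pi_t}$. Applying the last bound twice gives
\begin{equation}\label{eq:signal}
\sigma_t\ge c_0\|R_t\|_{\Pi_t}-4(\eta+\nu).
\end{equation}
Next, $R_T=R_t-(R_t)_{\Pi_T}$, so $\delta_T\le2\delta_t$ for all $t\le T$. Clipping can only bring $W_{\Pi_T}$ closer to $P$. Therefore
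\begin{equation}\label{eq:final}
\|\widehat P-P\|_1\le\|(W-P^*)_{\Pi_T}\|_1+\delta_T+\nu\le\eta+2\nu+2\min_{t\le T}\delta_t .
\end{equation}

By \eqref{eq:signal} and Theorem~\ref{thm:ineq}, $\sigma_t$ is large whenever $\delta_t$ is. It remains to show that $\sigma_t$ cannot stay large for long. The usual energy increment argument would cost additional powers of $1/\eps$. The next lemma avoids this loss because its bound scales with the current error.

\begin{lemma}\label{lem:progress}
Let $P^*\in\Mr$ and $0<\eta\le1/2$. Put $N_\eta=e(r+1)(2e/\eta)^r$ and $H=\log(eN_\eta/\eta)$. For all integers $s\ge0$ and $S\ge1$ with $s+S\le T$,
\[
\frac1S\sum_{t=s}^{s+S-1}\sigma_t\le4\eta+(\delta_s+\eta)\sqrt{8H/S}.
\]
\end{lemma}

Before proving the lemma we finish the proof of the theorem. Let $P^*\in\Mr$, and set
\[
\Lambda=\lceil\log_2(20/\eps)\rceil,\qquad Q=\frac{40\rho^3\Lambda^2}{c_0},\qquad \eta=\frac{\eps}{74Q},\qquad S=\lceil32Q^2H\rceil,\qquad T=\Lambda S .
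\]
Then $H\le Cr\log(r/\eps)$ and $T\le Cr^7\log^6(r/\eps)$, and \eqref{eq:n} implies $n\ge9Td/\eta^2$.

Theorem~\ref{thm:ineq}(a) and \eqref{eq:signal} give
\[
\delta_t\le Q\sigma_t+4Q(\eta+\nu)+2^{1-\Lambda}.
\]
By Lemma~\ref{lem:progress}, for each $s\le T-S$ there is $t\in[s,s+S)$ with $\sigma_t\le4\eta+(\delta_s+\eta)/(2Q)$. For this $t$,
\[
\delta_t\le\tfrac12\delta_s+\vartheta,\qquad\text{where }\ \vartheta=2^{1-\Lambda}+9Q\eta+4Q\nu .
\]
Start from $\delta_0\le1$ and apply this $\Lambda$ times. We find $t\le T$ with $\delta_t\le2^{-\Lambda}+2\vartheta$. By \eqref{eq:final},
\[
\|\widehat P-P\|_1\le10\cdot2^{-\Lambda}+37Q\eta+18Q\nu\le\eps+18Q\nu .
\]
The event of Lemma~\ref{lem:sample} does not depend on $P^*$, so we may take the infimum over $P^*\in\Mr$. This proves the theorem when $d\ge4^T$.

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
The data are fixed throughout this proof. Let $\bar x_t$ and $\bar y_t$ be obtained by averaging $x_t$ and $y_t$ over the cells of $\Pi_t$. Then
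\[
\sigma_t=\ip{P^*}{J_t\circ(x_t-\bar x_t)y_t^T}+\ip{P^*}{J_t\circ\bar x_t(y_t-\bar y_t)^T}.
\]
Call the first term $\sigma'_t$. We show that its average over $t$ is at most $2\eta+(\delta_s+\eta)\sqrt{2H/S}$. The argument uses only that the entries of $y_t$ lie in $[-1,1]$. After transposition it therefore gives the same bound for the second term, and the lemma foll.

Equip $\R^{d_2}$ with the norm $\|p\|=d_2^{-1}\sum_j|p_j|$. The rows of $P^*$ are obtained by applying one nondecreasing function to members of a linear space of dimension at most $r$. Their pseudo-dimension is thus at most $r$~\cite[Ch.~11]{AB}. Haussler's theorem~\cite{Hau} says that a $[0,1]$-valued class of pseudo-dimension at most $r$ has an $\eta$-net of at most $N_\eta$ of its members, in $L^1$ of any probability measure. Fix such a net for the rows.

Let $i$ be a uniformly random row, and define the following random variables:
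\begin{itemize}
\item $p$ is row $i$ of $P^*$, and $Z$ is a nearest point of the net to $p$;
\item $A_t$ is the cell of $\Pi_t$ that contains $i$, and $X_t$ is the $i$th entry of $x_t$;
\item $c$ is row $i$ of $P^*_{\Pi_s}$, which is a function of $A_s$.
\end{itemize}
The weight $w=\|Z-c\|$ is a function of $(A_s,Z)$ with values in $[0,1]$. It satisfies $\E w\le\bar w$, where $\bar w=\delta_s+\eta$.

Let $h_t(z)=d_2^{-1}\sum_jz_j(J_t)_{ij}(y_t)_j$. This linear functional depends on $i$ only through $A_t$, and $|h_t(z)|\le\|z\|$. For $t\ge s$, the value $h_t(c)$ is a function of $A_t$. Hence
\[
\sigma'_t=\E\big[(X_t-\E[X_t\mid A_t])\,h_t(p-c)\big].
\]
Replacing $p$ by $Z$ changes this by at most $2\eta$. Conditioning on $(A_t,Z)$ then gives
\begin{equation}\label{eq:Delta}
\sigma'_t\le2\eta+\E\big[w|\Delta_t|\big],\qquad\text{where }\ \Delta_t=\E[X_t\mid A_t,Z]-\E[X_t\mid A_t].
\end{equation}

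Fix $(a,z)$ with $\pi(z\mid a):=\mathbb P(Z=z\mid A_s=a)>0$. Compare the law of $(X_s,\dots,X_{s+S-1})$ given $(A_s,Z)=(a,z)$ with its law given only $A_s=a$. The likelihood ratio is at most $1/\pi(z\mid a)$, so the Kullback--Leibler divergence is at most $\log(1/\pi(z\mid a))$. Moreover, $A_t$ carries the same information as $(A_s,X_s,\dots,X_{t-1})$. The chain rule and Pinsker's inequality therefore give
\[
\sum_{t=s}^{s+S-1}\E\big[\Delta_t^2\mid A_s=a,\ Z=z\big]\le2\log\frac1{\pi(z\mid a)} .
\]
Multiply by $w$ and average over $(a,z)$. We use
\[
\log\frac1\pi\le\log\frac{N_\eta}\eta+\frac{\eta}{N_\eta\pi},\qquad \E\frac1{\pi(Z\mid A_s)}\le N_\eta,\qquad w\le1,
\]
to obtain
\[
\sum_{t=s}^{s+S-1}\E[w\Delta_t^2]\le2\big(\bar w\log(N_\eta/\eta)+\eta\big)\le2\bar wH .
\]
By the Cauchy--Schwarz inequality, the average over $t$ of $\E[w|\Delta_t|]$ is at most $\sqrt{\bar w\cdot2\bar wH/S}$. Together with \eqref{eq:Delta}, this is the required bound.
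\end{proof}

\subsection{Proof of Theorem~\ref{thm:col}}

Take $P^*=P$, so that $\nu=0$, and set
\[
\gamma=\frac\eps{25},\qquad Q=\frac{55\rho^5\gamma^{-7}}{c_0},\qquad \eta=\frac\gamma Q,\qquad T=\lceil\eta^{-2}\rceil .
\]
Then $T\le Cr^{10}\eps^{-16}$, and the hypothesis on $n$ implies $n\ge9Td/\eta^2$. So \eqref{eq:signal} and \eqref{eq:final} hold with probability at least $1-e^{-d}$.

The sign matrix $J_t\circ x_ty_t^T$ is constant on the blocks of $\Pi_{t+1}$. Hence $|\sigma_t|\le\|P_{\Pi_{t+1}}-P_{\Pi_t}\|_2$. These increments are orthogonal, so $\sum_{t<T}\sigma_t^2\le\|P\|_2^2\le1$. It follows that $\sigma_t\le\eta$ for some $t<T$. For this $t$, Theorem~\ref{thm:ineq}(b) and \eqref{eq:signal} give
\[
\delta_t\le7\gamma+5Q\eta=12\gamma .
\]
By \eqref{eq:final}, $\|\widehat P-P\|_1\le25\gamma=\eps$. This proves the theorem when $d\ge4^T$.

\subsection{Matrices of bounded size}\label{app:small}

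Suppose now that $d<4^T$, with $T$ as in the relevant theorem. We combine the counting argument of~\cite{SAJ} with the minimum distance estimator of Yatracos~\cite{Yat}.

Let $m=\lceil6/\eps\rceil$. Since $n\le d^2$, the hypothesis on $n$ forces $r,m\le d$. Let $\mathcal F$ be the set of matrices in the relevant class, $\Mr$ or $\Mc$, whose entries are multiples of $1/m$. Rounding down is monotone, so every $P^*$ in the class is within $\eps/6$ of some $F^*\in\mathcal F$.

Each member of $\mathcal F$ is determined by the strict signs of the $md_1d_2$ quadratic polynomials $u_i^Tv_j-t_k$, for suitable thresholds $t_1,\dots,t_m$. For $\Mc$ the thresholds also depend on $j$. The number $V$ of variables is at most $2rd$ for $\Mr$, and at most $(r+m)d$ for $\Mc$. By Warren's theorem~\cite{War}, $k$ quadratic polynomials in $V$ variables have at most $(8ek)^V$ strict sign patterns. Thus
\[
\log|\mathcal F|\le CV\log d\le CVT .
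\]

Let $\mathcal G=\{\operatorname{sign}(F-F'):F,F'\in\mathcal F\}$. Let $\widehat P$ minimize $\max_{\Phi\in\mathcal G}|\ip{F-W}{\Phi}|$ over $F\in\mathcal F$. In both theorems the hypothesis on $n$ implies $n\ge CVT/\eps^2$ with $C$ as large as we need. By \eqref{eq:bern} and a union bound, with probability at least $1-e^{-d}$ we have $|\ip{W-P}{\Phi}|\le\eps/4$ for all $\Phi\in\mathcal G$. On this event, with $\nu=\|P-P^*\|_1$,
\[
\|\widehat P-F^*\|_1\le2\max_{\Phi\in\mathcal G}|\ip{F^*-W}{\Phi}|\le2\big(\nu+\eps/6+\eps/4\big).
\]
Hence $\|\widehat P-P\|_1\le3\nu+\eps$.

It remains to list $\mathcal F$. A matrix $F$ with entries in $\{0,1/m,\dots,1\}$ belongs to $\Mr$ exactly when there are vectors in $\R^r$ such that $u_i^Tv_j<u_{i'}^Tv_{j'}$ whenever $F_{ij}<F_{i'j'}$. For $\Mc$ we impose this only when $j=j'$. Such a system can be decided in time exponential in a polynomial of its size~\cite{Ren}. The total time is at most $\exp(d^C)\le\exp(2^{CT})$. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:col}.

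\subsection{Proof of Theorem~\ref{thm:lower}}

Assume without loss of generality that $d_2\ge d_1$, and put $\gamma=\frac18\sqrt{rd_2/n}\le\frac18$. Split the rows into $r$ groups of size at most $2d_1/r$. For each group and each column, draw an independent uniform sign. Set the corresponding entries of $M$ equal to that sign times $f^{-1}(\frac12+\gamma)$. Then $\rank M\le r$, and every entry of $P$ is $\frac12\pm\gamma$.

Fix an entry $(i,j)$, and condition on all the signs except the one that governs it. The Bernoulli laws with means $\frac12\pm\gamma$ have Kullback--Leibler divergence at most $16\gamma^2$. So the divergence between the two possible laws of the data is at most
\[
\frac{2d_1}r\cdot\frac n{d_1d_2}\cdot16\gamma^2=\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The two possible values of $P_{ij}$ differ by $2\gamma$, so $\E|\widehat P_{ij}-P_{ij}|\ge\gamma/2$. Averaging over the entries shows that $\E\|\widehat P-P\|_1\ge\gamma/2$ for the random $M$, and hence for some fixed $M$. \qed

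\end{document}
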